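# A matrix formula for the first-return operator of stochastic fluid-fluid models with nonzero constant rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two fluid buffers driven by one finite irreducible Markov chain, with nonzero constant rates, and study the first level at the time the second returns to its starting point. Bean, O'Reilly and Palmowski gave a matrix formula for this law when the initial density is exponential, infinitely many boundary conditions hold, and neither buffer is null recurrent. We remove these hypotheses and obtain the law as a limit of explicit finite matrix expressions. With $N$ exponential terms the error is $O(e^{-\kappa\sqrt N})$ for some $\kappa>0$. This bound holds for the Laplace-Stieltjes transform under every initial distribution. It holds uniformly for the distribution function under a class of initial distributions that contains all phase-type laws, and there the order $\sqrt N$ is optimal in the worst case.

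## 1 Introduction

Buffers in communication, storage and production systems often respond to a common random environment. The stochastic fluid-fluid model (SFFM) of Bean and O'Reilly [6] describes two such buffers. As in a stochastic fluid model (SFM) with one buffer [2, 8, 15], its analysis rests on a first-return operator. Our aim is to compute this operator with finite matrices and a proved error bound.

We work with the SFFM $\{(\varphi(t),X(t),Y(t)):t\ge0\}$ studied by Bean, O'Reilly and Palmowski [7].

- The phase $\varphi$ is an irreducible Markov chain on a set $\mathcal S$ of $n$ states, with generator $\mathbf T$ and stationary vector $\boldsymbol\pi$.
- In phase $i$, the level $X\ge0$ moves at rate $c_i\ne0$, or at rate $\max\{c_i,0\}$ when $X=0$.
- The level $Y\ge 0$ moves in the same way with rates $r_i\neq0$.

Put $\mathbf C=\mathrm{diag}(c_i)$ and $\mathbf R=\mathrm{diag}(r_i)$. The sets $\mathcal S_\pm=\{i:\pm c_i>0\}$ and $\mathcal S^\pm=\{i:\pm r_i>0\}$ are assumed nonempty. Define
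$$\widetilde X(t)=\int_0^tc_{\varphi(u)}du,\qquad \widetilde Y(t)=\int_0^tr_{\varphi(u)}du,\qquad\theta=\inf\{t>0:\widetilde Y(t)=0\}.$$
For an initial law $\boldsymbol\mu=[\mu_i]$ of $(\varphi(0),X(0))$ and $\mathcal A_v=[0,v]$, the first-return operator $\Phi$ is given by
$$[\boldsymbol\mu\Phi(\mathcal A_v)]_j=\mathbb P(\theta<\infty,\ \varphi(\theta)=j,\ X(\theta)\le v).$$
Its block from $\mathcal S^+$ to $\mathcal S^-$ is the busy-period operator $\Psi$. The matrix $\boldsymbol\Phi=[\mathbb P_i(\theta<\infty,\varphi(\theta)=j)]$ concerns one SFM only and is obtained from the usual Riccati equations [8, 15].

Theorem 3 of [7] states that
$$\boldsymbol\mu\Phi(\mathcal A_v)=\boldsymbol\mu([0,\infty))\boldsymbol\Phi-e^{-\lambda v}\lambda^{-1}\boldsymbol\nu(0)\boldsymbol\Phi_\lambda \tag{1}$$
for an explicit matrix $\boldsymbol\Phi_\lambda$. It requires that $\boldsymbol\mu$ have density $\boldsymbol\nu(0)e^{-\lambda x}$ on $(0,\infty)$, that neither buffer be null recurrent, and that a boundary condition hold for every power of the generator. These conditions restrict the model as well as $\boldsymbol\mu$. Letting $y\to\infty$ in [7, Theorem 1] shows that $X$ must be stable, with a stationary density consisting of a single exponential. Other initial distributions are proposed in [7] as a problem for future work.

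Exact results are also known when one level is unbounded [5], for a class of tandem queues [14], and for certain two-buffer models with special structure [9]. General SFFMs, including those with level-dependent rates, have been treated by a discontinuous Galerkin method [4] and by quasi-birth-and-death approximations with rational arrival process components [12]. We know of no proved rate of convergence for the resulting approximations of $\Phi$.

Here we place no further condition on $\mathbf T,\mathbf C,\mathbf R$, and each buffer may be stable, null recurrent or transient. Fix $0<\delta\le\pi/(2n)$ and let $\Sigma=\{a\in\mathbb C\setminus\{0\}:|\arg a|<\delta\}$. The following assumption is used only for distribution functions.

**Assumption 1.** On $(0,\infty)$, the function $F(v)=\boldsymbol\mu(\mathcal A_v)$ is the restriction of a bounded holomorphic function on $\Sigma$, has a bounded derivative, and satisfies $F(\infty)-F(v)=O(v^{-1/2})$.

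Atoms at $0$ are allowed. For small enough $\delta$, the assumption holds for all phase-type and matrix-exponential laws, including those in (1). It also holds for lognormal laws and for Lomax laws of index at least $1/2$.

Our results are as follows.

- **Theorem 1.** For each $m$, we solve $O(m^2)$ Riccati equations of the original size and one linear system of order $n(2m^2+1)$. For every $\boldsymbol\mu$, this gives the Laplace-Stieltjes transform (LST) of $\boldsymbol\mu\Phi$ with error $O(e^{-\delta m/36})$. Under Assumption 1 it gives $\boldsymbol\mu\Phi(\mathcal A_v)$ with the same error, uniformly in $v\ge0$.
- **Theorem 2.** In a two-phase model, every matrix-exponential expression of order $N$ has uniform error at least a constant times $e^{-10\sqrt N}$. So a finite formula of type (1) cannot hold in general, and the number of terms in Theorem 1 is of optimal order in the worst case.
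- **Theorem 3.** If both buffers are stable, the stationary distribution on both axes is obtained at the rate of Theorem 1. So is the joint LST, wherever an explicit matrix is invertible.

As in [7, 16], we recover $\Phi$ by inverting an operator of expected visits. The new step is to show that this operator stays coercive under complex dilations of the level, whatever the rates and drifts. Complex dilation comes from the spectral theory of Aguilar, Balslev and Combes [1, 3]. Geometrically spaced exponents go back to Newman [13], and the passage from reflection to absorption is a form of Siegmund duality [17]. We also use the arguments of Céa and Strang for Galerkin methods [10].

Section 2 collects preliminary estimates, which are proved in the Appendix. Section 3 contains the main result and the example, Section 4 treats the stationary distribution, and Section 5 concludes.

## 2 Preliminaries

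We write $A\lesssim B$ if $A\le\kappa B$ with $\kappa$ depending only on $\mathbf T,\mathbf C,\mathbf R,\delta$. Any dependence on $\boldsymbol\mu$ is stated. The matrices $|\mathbf C|$ and $|\mathbf R|$ are entrywise absolute values; otherwise $|\cdot|$ is a Euclidean norm. A matrix is *stable* if its eigenvalues have negative real parts.

### 2.1 The level $X$ at the stopping time $\theta$

Measuring time by the in-out fluid $\int_0^t|r_{\varphi(u)}|du$ multiplies $\mathbf T,\mathbf C,\mathbf R$ on the left by $|\mathbf R|^{-1}$ and does not change $\Phi$. **Except in Section 4, we make this replacement, so that $|r_i|=1$.** The vector $\boldsymbol\pi$ then refers to the new generator.

We uniformize $\varphi$ at rate $q=\max_i|T_{ii}|$, with epochs $0=\sigma_0<\sigma_1<\cdots$. Let $L(t)=-\min_{u\le t}\widetilde X(u)$. Then
$$X(t)=\widetilde X(t)+\max\{X(0),L(t)\}.\tag{2}$$
Write $F(v)=\boldsymbol\mu(\mathcal A_v)$ and $F^\theta(v)=\boldsymbol\mu\Phi(\mathcal A_v)$. By (2),
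$$F_j^\theta(v)=\sum_i\mathbb E_i\big[F_i(v-\widetilde X(\theta));\,\mathcal E_j(v)\big],\tag{3}$$
where $\mathcal E_j(v)=\{\theta<\infty,\ \varphi(\theta)=j,\ v-\widetilde X(\theta)\ge L(\theta)\}$.

**Lemma 1.** (a) For $t,s>0$, we have $\mathbb P_i(t<\theta<\infty)\lesssim t^{-1/2}$ and $\mathbb E_i[1-e^{-s\theta};\theta<\infty]\lesssim s^{1/2}$.

(b) If $\boldsymbol\mu$ has a bounded density on $(0,\infty)$, then for $u,v\ge0$ and integers $\ell\ge1$,
$$|F^\theta(v+u)-F^\theta(v)|\lesssim\ell^{-1/2}+\ell^2u,$$
with a constant that also depends on $\boldsymbol\mu$.

### 2.2 Sums of exponentials

Equip $\mathbb C^n$ with $\langle u,u'\rangle_\pi=\sum_i\pi_iu_i\overline{u_i'}$. Let $\mathcal H=L^2((0,\infty);\mathbb C^n)$, with the corresponding inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For an operator $A$, the statement $\Re A\ge b$ means that $\Re\langle Af,f\rangle\ge b\|f\|^2$ for all $f$.

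A real row-valued function $W$ is identified with $(W_i/\pi_i)_i\in\mathcal H$, so that $\langle f,W\rangle=\int Wf\,dx$. We write $e_\lambda(x)=e^{-\lambda x}$, $\mathbf e_j$ for a unit vector, and $\widehat f$ for the Laplace transform of $f$. For an integer $m\geq1$, put
$$\lambda_k=e^{k/m}\quad(|k|\le m^2),\qquad\mathcal V_m=\mathrm{span}\{e_{\lambda_k}\mathbf e_j\}.$$
For $a>0$, the dilation $(J_af)(x)=a^{1/2}f(ax)$ is unitary on $\mathcal H$.

**Lemma 2.** (a) For $a\in\Sigma$ and $u\in\mathbb C^n$, we have $\Re\langle-a\mathbf Tu,u\rangle_\pi\ge0$.

(b) For complex numbers $d_k$, we have $\int_0^\infty|\sum_kd_ke^{-\lambda_kx}|^2dx\ge\frac12e^{-11m}\sum_k|d_k|^2$.

**Lemma 3.** Let $f\in\mathcal H$ and $A>0$ satisfy the following conditions.

1. The map $a\mapsto J_af$ extends to a holomorphic map $a\mapsto f_a$ from $\Sigma$ to $\mathcal H$, with $\|f_a\|\le A$.
2. For almost all real $\omega$, $|\widehat f(\mathrm i\omega)|\le A/(1+|\omega|)$.

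Then $\mathrm{dist}(f,\mathcal V_m)\lesssim Ae^{-\delta m/4}$.

## 3 Main result

We first define the matrices in the formula. Fix $m\ge1$ and put
$$\varepsilon=e^{-\delta m/36},\qquad s=\varepsilon^2,\qquad\alpha=\varepsilon^3,\qquad\eta=\varepsilon^5,\qquad h=\frac{\delta}{8m},\qquad\xi_p=e^{ph}.$$
Here $s$ is a discount rate, $\alpha$ damps large levels, and $\eta$ is a smoothing length.

For real $\xi$, let $\mathbf T_\xi=\mathbf T-s\mathbf I+\mathrm i\xi\mathbf R$ and $\mathbf Q=|\mathbf C|^{-1}\mathbf T_\xi$, partitioned according to $\mathcal S_+\cup\mathcal S_-$. Let $\boldsymbol\psi$ be the solution of
$$\mathbf Q_{+-}+\mathbf Q_{++}\boldsymbol\psi+\boldsymbol\psi\mathbf Q_{--}+\boldsymbol\psi\mathbf Q_{-+}\boldsymbol\psi=\mathbf 0\tag{4}$$
for which $\mathbf U=\mathbf Q_{--}+\mathbf Q_{-+}\boldsymbol\psi$ is stable. Put $\mathbf K=\mathbf Q_{++}+\boldsymbol\psi\mathbf Q_{-+}$ and $\mathbf N=(\beta\mathbf I-\mathbf K)^{-1}[\mathbf I\ \ \boldsymbol\psi]$. For $\lambda,\beta>0$, define
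$$\mathbf H(\lambda,\beta;\xi)=\frac1{\lambda+\beta}\left\{\begin{bmatrix}\mathbf I\\\mathbf 0\end{bmatrix}\mathbf N+\begin{bmatrix}\boldsymbol\psi\\\mathbf I\end{bmatrix}(\lambda\mathbf I-\mathbf U)^{-1}\big(\mathbf Q_{-+}\mathbf N+[\mathbf 0\ \ \mathbf I]\big)\right\}|\mathbf C|^{-1},\tag{5}$$
$$\mathbf G_m(\lambda,\beta)=\frac{\mathbf I}{2(\lambda+\beta)}+\frac h{2\pi}\sum_{|p|h\le17m}\xi_p\big(\mathbf H(\lambda,\beta;\xi_p)+\mathbf H(\lambda,\beta;-\xi_p)\big).\tag{6}$$
The two terms in each summand are complex conjugates, so $\mathbf G_m$ is real.

With $\widehat{\boldsymbol\mu}(\beta)=\int_{[0,\infty)}e^{-\beta x}\boldsymbol\mu(dx)$, let the row vectors $\mathbf a_k$ solve
$$\sum_{|k|\le m^2}\mathbf a_k\,\mathbf G_m(\lambda_k,\lambda_l)=\frac{\widehat{\boldsymbol\mu}(\lambda_l+\alpha)}{\lambda_l+\alpha},\qquad|l|\le m^2.\tag{7}$$

Next we introduce the operators behind these matrices. Let $(P_tf)_i(x)=f_i(x+c_it)$, where $f=0$ on $(-\infty,0]$. This is a contraction semigroup on $\mathcal H$. Its generator is $\mathcal Lf=\mathbf Cf'$, defined for $f\in H^1$ with $f_-(0)=0$. For $a\in\Sigma$ and real $\xi$, put
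$$\mathcal R_a(\xi)=\big(a(s\mathbf I-\mathbf T)-\mathrm i\xi\mathbf R-\mathcal L\big)^{-1}.$$
By Lemma 2(a), the bounded part of the operator in brackets has real part at least $s\Re a$. Hence the inverse exists, is holomorphic in $a$, and satisfies
$$\|\mathcal R_a(\xi)\|\le(s\Re a)^{-1},\qquad\Re\mathcal R_a(\xi)\ge0.\tag{8}$$
For $a>0$ we have $J_a\mathcal LJ_a^{-1}=a^{-1}\mathcal L$, and so
$$J_a\mathcal R_1(\xi)J_a^{-1}=a\,\mathcal R_a(a\xi).\tag{9}$$

**Lemma 4.** Equation (4) has exactly one solution with $\mathbf U$ stable. For this solution $\mathbf K$ is stable, $|\boldsymbol\psi|\lesssim1$, and
$$\pi_i\mathbf H(\lambda,\beta;\xi)_{ij}=\langle\mathcal R_1(\xi)e_\beta\mathbf e_j,\,e_\lambda\mathbf e_i\rangle.\tag{10}$$
Whenever the inverses exist, we also have
$$\mathbf H(\lambda,\beta;\xi)=\left\{\frac{\mathbf I}{\lambda+\beta}-(\lambda\mathbf C+\mathbf T_\xi)^{-1}\mathbf C\begin{bmatrix}\mathbf 0&\boldsymbol\psi\\\mathbf 0&\mathbf I\end{bmatrix}\right\}(\beta\mathbf C-\mathbf T_\xi)^{-1}.\tag{11}$$

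**Remark 1.** Equation (4) is the Wiener–Hopf equation of the SFM $(\varphi,X)$ [8, 15], with the displacement of $\widetilde Y$ as a complex reward; compare [5].

**Proof:** Along a nonzero solution of $\mathbf Cu'+\mathbf T_\xi u=0$,
$$\frac d{dx}\langle\mathbf Cu,u\rangle_\pi=-2\Re\langle\mathbf T_\xi u,u\rangle_\pi\ge2s\langle u,u\rangle_\pi>0.$$
So $-\mathbf C^{-1}\mathbf T_\xi$ has no imaginary eigenvalue. Moreover, the form $\langle\mathbf Cu,u\rangle_\pi$ is negative definite on its stable subspace and positive definite on its unstable subspace.

The dimensions of these subspaces are therefore $|\mathcal S_-|$ and $|\mathcal S_+|$, and the stable subspace is a graph $\{u_+=\boldsymbol\psi u_-\}$. Negativity of the form gives $|\boldsymbol\psi|\lesssim1$. A graph is invariant exactly when (4) holds, and on it $u_-'=\mathbf Uu_-$. This proves existence and uniqueness.

The matrix function $u=\mathcal R_1(\xi)(e_\beta\mathbf I)$ is the square-integrable solution of $\mathbf Cu'+\mathbf T_\xi u=-e_\beta\mathbf I$ with $u_-(0)=0$. With $w=u_+-\boldsymbol\psi u_-$, equation (4) turns this system into
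$$w'=-\mathbf Kw-e_\beta[\mathbf I\ \ \boldsymbol\psi]|\mathbf C|^{-1},\qquad u_-'=\mathbf Uu_-+\mathbf Q_{-+}w+e_\beta[\mathbf 0\ \ \mathbf I]|\mathbf C|^{-1}.$$
The system is triangular, so $-\mathbf K$ carries the unstable eigenvalues. Thus $\mathbf K$ is stable and $w=e_\beta\mathbf N|\mathbf C|^{-1}$. Taking Laplace transforms gives $\widehat u(\lambda)=\mathbf H(\lambda,\beta;\xi)$, which is (10).

Alternatively, $u=(e_\beta\mathbf I-y\,[\mathbf 0\ \ \mathbf I])(\beta\mathbf C-\mathbf T_\xi)^{-1}$, where $y(x)=\left[\begin{smallmatrix}\boldsymbol\psi\\\mathbf I\end{smallmatrix}\right]e^{\mathbf Ux}$ solves the homogeneous system. Since $(\lambda\mathbf C+\mathbf T_\xi)\widehat y(\lambda)=\mathbf Cy(0)$, we obtain (11). ∎

Define the discounted return operator, with the first level killed at $0$, by
$$(\Gamma f)_i(x)=\mathbb E_i\big[e^{-s\theta}f_{\varphi(\theta)}(x+\widetilde X(\theta));\ \theta<\infty,\ L(\theta)<x\big].$$
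By the strong Markov property, $\Gamma^k$ is the same expression at the $k$-th return time $\theta_k$. Each interval $(\sigma_l,\sigma_{l+1}]$ contains at most one return, and the first contains none, so $\theta_k>\sigma_k$. Minkowski's inequality gives $\|\Gamma^k\|\lesssim(q/(q+s))^k$. Therefore
$$G=\sum_{k\ge0}\Gamma^k=(I-\Gamma)^{-1},\qquad\|G\|\lesssim s^{-1}.\tag{12}$$

The next lemma is the key step.

**Lemma 5.** There is a holomorphic family of bounded operators $G_a$, $a\in\Sigma$, with $G_1=G$, such that for all finite sums $f,g$ of functions $e_\lambda\mathbf e_j$ with $\lambda>0$,
$$\langle G_af,g\rangle=\tfrac12\langle f,g\rangle+\frac1{2\pi}\int_0^\infty\big\langle(\mathcal R_a(\xi)+\mathcal R_a(-\xi))f,g\big\rangle d\xi.\tag{13}$$
Moreover, $\Re G_a\ge\frac12$ and $\|G_a^{-1}\|\le2$ on $\Sigma$, and $J_aGJ_a^{-1}=G_a$ for $a>0$.

**Remark 2.** The operator $G$ counts discounted visits of $\widetilde Y$ to $0$, including the one at time $0$. Fourier inversion counts only half of that first visit, which explains the term $\frac12$.

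**Proof:** **Step (i): construction.** Let $\mathcal R^\circ(\xi)=(s+q-\mathrm i\xi\mathbf R-\mathcal L)^{-1}$ and $\mathbf B_a=(s+q)\mathbf I-a(s\mathbf I-\mathbf T)$. The resolvent identity gives
$$\mathcal R_a-\mathcal R^\circ=\mathcal R^\circ(\mathbf B_a+\mathbf B_a\mathcal R_a\mathbf B_a)\mathcal R^\circ.$$
We have $(\mathcal R^\circ(\xi)f)_i=\int_0^\infty e^{\mathrm i\xi r_it-(s+q)t}(P_tf)_i\,dt$ with $|r_i|=1$. So Plancherel's theorem gives
$$\int_{\mathbb R}\|\mathcal R^\circ(\xi)f\|^2d\xi\le\frac\pi q\|f\|^2,$$
and the same bound holds for the adjoint. By (8) and the Cauchy–Schwarz inequality, the integral in
$$\langle G_af,g\rangle:=\langle f,g\rangle+\frac1{2\pi}\int_{\mathbb R}\langle(\mathcal R_a(\xi)-\mathcal R^\circ(\xi))f,g\rangle d\xi\tag{14}$$
converges absolutely. It is bounded by a multiple of $\|f\|\|g\|$, locally uniformly in $a$. It thus defines a holomorphic family of bounded operators.

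**Step (ii): $G_1=G$.** Take $f,g$ continuous, nonnegative and compactly supported, and put
$$\rho(y)=\sum_i\pi_i\int_0^\infty g_i(x)\,\mathbb E_i\sum_{t>\sigma_1:\,\widetilde Y(t)=y}e^{-st}f_{\varphi(t)}(x+\widetilde X(t))\,I(L(t)<x)\,dx.$$
Then $\rho(0)=\langle(G-I)f,g\rangle$.

Since $\|\mathbf B_1\|\le q$ on $\mathcal H$, we have $\mathcal R_1=\sum_{l\ge0}(\mathcal R^\circ\mathbf B_1)^l\mathcal R^\circ$. The $l$-th term, applied to $f$, has $i$-th component
$$\mathbb E_i\int_{\sigma_l}^{\sigma_{l+1}}e^{-st+\mathrm i\xi\widetilde Y(t)}f_{\varphi(t)}(x+\widetilde X(t))\,I(L(t)<x)\,dt.$$
As $\widetilde Y$ has slopes $\pm1$, a change of variables gives
$$\int e^{\mathrm i\xi y}\rho(y)\,dy=\langle(\mathcal R_1(\xi)-\mathcal R^\circ(\xi))f,g\rangle.$$
This is integrable in $\xi$ by Step (i).

Almost surely $\widetilde Y(\sigma_l)\ne0$ for all $l\ge1$. Hence, after integration in $x$, the contribution of $(\sigma_l,\sigma_{l+1}]$ to $\rho$ is almost surely continuous at $y=0$. It is also bounded by a constant times $e^{-s\sigma_l}$. By dominated convergence, $\rho$ is continuous at $0$. Fourier inversion at $0$ now gives $\langle G_1f,g\rangle=\langle Gf,g\rangle$, and such functions span a dense subspace.

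**Step (iii).** For $f=e_\beta\mathbf e_j$ and $g=e_\lambda\mathbf e_i$, direct integration gives
$$\langle\mathcal R^\circ(\xi)f,g\rangle=\frac{\langle f,g\rangle}{b-\mathrm i\xi r_j},\qquad b=s+q+\max\{\beta c_j,-\lambda c_j\}.$$
Since $\int_0^\infty2b\,(b^2+\xi^2)^{-1}d\xi=\pi$, formula (14) becomes (13).

Sums of exponentials are dense in $\mathcal H$ and invariant under dilations. So (8) and (13) give $\Re G_a\ge\frac12$, whence $G_a$ is invertible with $\|G_a^{-1}\|\le2$. Finally, (9) and (13) give $J_aGJ_a^{-1}=G_a$. ∎

The matrices (6) represent the operator
$$G^{(m)}=\tfrac12I+\frac h{2\pi}\sum_{|p|h\le17m}\xi_p\big(\mathcal R_1(\xi_p)+\mathcal R_1(-\xi_p)\big).$$

**Lemma 6.** We have $\Re G^{(m)}\ge\frac12$, and $|\langle(G-G^{(m)})f,g\rangle|\lesssim e^{-m}\|f\|\|g\|$ for all $f,g\in\mathcal V_m$.

**Proof:** The first claim follows from (8). For the second, fix $\lambda,\beta\in[e^{-m},e^m]$ and let $k(\xi)$ be an entry of $\mathbf H(\lambda,\beta;\xi)+\mathbf H(\lambda,\beta;-\xi)$. By (9) and (10), for $a>0$,
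$$\pi_i\mathbf H(\lambda,\beta;\pm1/a)_{ij}=a^2\langle\mathcal R_a(\pm1)e_{a\beta}\mathbf e_j,\,e_{\bar a\lambda}\mathbf e_i\rangle.$$
The right side is holomorphic in $a\in\Sigma$, where $\Re a\ge|a|/\sqrt2$. By (8), $k$ therefore extends holomorphically to $\Sigma$, with
$$|k(\xi)|\lesssim(s\sqrt{\lambda\beta})^{-1}\le e^{2m}.\tag{15}$$

For real $\xi$ with $|\xi|$ larger than a suitable constant times $e^m$, we have $(\lambda\mathbf C+\mathbf T_\xi)^{-1}=O(|\xi|^{-1})$ and
$$(\beta\mathbf C-\mathbf T_\xi)^{-1}=(-\mathrm i\xi\mathbf R)^{-1}+O(e^m\xi^{-2}).$$
In (11), the term of order $1/\xi$ is odd and cancels in $k$. Thus $|k(\xi)|\lesssim e^{2m}\xi^{-2}$ in this range. Together with (15), this gives
$$|k(\xi)|\lesssim e^{4m}/(1+\xi^2),\qquad\xi>0.\tag{16}$$

We use the following bound for the trapezoidal rule [18, Theorem 5.1]. Suppose that $\phi$ is holomorphic in $|\Im t|<\delta$, tends to $0$ uniformly at both ends of this strip, and has $L^1$ norm at most $M$ on each horizontal line. Then
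$$\Big|h\sum_{p\in\mathbb Z}\phi(ph)-\int_{\mathbb R}\phi\Big|\le\frac{2M}{e^{2\pi\delta/h}-1}.$$

Let $\chi(\xi)=(1+e^{-34m}\xi)^{-2}$, and split $k(e^t)e^t$ according to $k=k\chi+k(1-\chi)$.

- For the first part, (15) gives $M\lesssim e^{36m}$, while $2\pi\delta/h=16\pi m>49m$. Its quadrature error is $\lesssim e^{-13m}$.
- For the second part, $0\le1-\chi(\xi)\le e^{-17m}\sqrt{2\xi}$ when $\xi>0$. By (16), both its integral and its sum are $\lesssim e^{-13m}$.

By (16), omitting the nodes with $|p|h>17m$ also costs $\lesssim e^{-13m}$. So, by (13), the form $\langle(G-G^{(m)})\cdot,\cdot\rangle$ is $\lesssim e^{-13m}$ on every pair of basis functions of $\mathcal V_m$. Lemma 2(b) then bounds it on $\mathcal V_m$ by a constant times $m^2e^{11m}e^{-13m}\|f\|\|g\|$. ∎

We can now state the main result.

**Theorem 1.** Let $0<\delta\le\pi/(2n)$ and $m\ge1$. For every initial distribution $\boldsymbol\mu$, the system (7) has a unique solution, and the following hold.

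(a) For all $\beta\in[\varepsilon,1/\varepsilon]$, with a constant independent of $\boldsymbol\mu$, $\beta$ and $m$,
$$\Big|\int_{[0,\infty)}e^{-\beta v}\,\boldsymbol\mu\Phi(dv)-\Big(\widehat{\boldsymbol\mu}(\beta)-\sum_{|k|\le m^2}\frac{\beta\,\mathbf a_k}{\beta+\lambda_k}\Big)\Big|\lesssim e^{-\delta m/36}.$$

(b) Define
$$F^{(m)}(v)=\boldsymbol\mu(\mathcal A_v)-(1-e^{-\alpha v})\,\boldsymbol\mu([0,\infty))(\mathbf I-\boldsymbol\Phi)-\sum_{|k|\le m^2}\frac{e^{-\lambda_kv}}{1+\eta\lambda_k}\,\mathbf a_k.$$
Under Assumption 1, with a constant that may also depend on $\boldsymbol\mu$,
$$\sup_{v\ge0}\big|\boldsymbol\mu\Phi(\mathcal A_v)-F^{(m)}(v)\big|\lesssim e^{-\delta m/36}.$$

**Remark 3.** Letting $m\to\infty$ in (a) determines $\boldsymbol\mu\Phi$ for every $\boldsymbol\mu$. There we may take $\delta=\pi/(2n)$, so the exponent depends only on the number of phases. The case $v=0$ of (b) gives the probability that buffer $X$ is empty at time $\theta$. The matrix of the system (7) does not depend on $\boldsymbol\mu$.

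Some regularity is needed in (b). If $\mathbf C=\mathbf R$ and the process starts at a fixed level $x>0$ in $\mathcal S^+$, then $F^\theta$ jumps at $x$ in a phase of $\mathcal S^-$, where $F^{(m)}$ is continuous.

**Proof:** **Step (i): an operator equation.** Put
$$W=e_\alpha F,\qquad Z=W-\Gamma^*W=(G^*)^{-1}W,\qquad\Delta=F-F^\theta.$$
Then $\|W\|\lesssim\alpha^{-1/2}$, and Fubini's theorem gives
$$(\Gamma^*W)_j(v)=\sum_i\mathbb E_i\big[e^{-s\theta}W_i(v-\widetilde X(\theta));\,\mathcal E_j(v)\big].\tag{17}$$
On $\mathcal E_j(v)$ we have $v-\widetilde X(\theta)\ge0$, so
$$|e^{-s\theta}e^{-\alpha(v-\widetilde X(\theta))}-e^{-\alpha v}|\le(1-e^{-s\theta})+\alpha\max_i|c_i|\,\theta e^{-s\theta}.$$
Comparing (17) with (3) and using Lemma 1(a), we obtain, uniformly in $\boldsymbol\mu$,
$$\sup_{v\ge0}|Z(v)-e^{-\alpha v}\Delta(v)|\lesssim s^{1/2}+\alpha/s=2\varepsilon.\tag{18}$$

**Step (ii): the linear system.** Let $Z_m=\sum_ke_{\lambda_k}\mathbf a_k$. By (10), the system (7) says that
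$$\langle G^{(m)}f,Z_m\rangle=\langle f,W\rangle\qquad\text{for all }f\in\mathcal V_m.$$
Since $\Re G^{(m)}\ge\frac12$, it has a unique solution, and $\|Z_m\|\le2\|W\|$. We also have $\langle Gf,Z\rangle=\langle f,W\rangle$. Hence Lemma 6 gives
$$|\langle Gf,Z-Z_m\rangle|=|\langle(G^{(m)}-G)f,Z_m\rangle|\lesssim e^{-m}\varepsilon^{-3/2}\|f\|,\qquad f\in\mathcal V_m.\tag{19}$$
Below we use $e^{-\delta m/4}=\varepsilon^9$ and $e^{-m}\le\varepsilon^{36}$.

**Step (iii): proof of (a).** Let $g=\beta e_\beta\mathbf e_j$ and $u=G^{-1}g=g-\Gamma g$. We check the conditions of Lemma 3 for $u$.

By Lemma 5, $J_au=G_a^{-1}J_ag$ for $a>0$. The right side extends holomorphically to $\Sigma$, with norm $\lesssim\beta^{1/2}$.

Each component of $\Gamma g$ is a subprobability mixture of the functions
$$x\mapsto\beta e^{-\beta(x+\widetilde X(\theta))}I(x>L(\theta)).$$
Since $L+\widetilde X\ge0$, these have integral at most $1$ and total variation on $\mathbb R$ at most $2\beta$. So $|\widehat u(\mathrm i\omega)|\lesssim(1+\beta)/(1+|\omega|)$.

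Let $f$ be the orthogonal projection of $u$ onto $\mathcal V_m$. As $\beta\le1/\varepsilon$, Lemma 3 gives $\|u-f\|\lesssim\varepsilon^8$, and $\|f\|\le\|u\|\lesssim\varepsilon^{-1/2}$. Writing $g=G(u-f)+Gf$ and using (12) and (19), we get
$$|\langle g,Z-Z_m\rangle|\lesssim\varepsilon^{-2}\varepsilon^8\varepsilon^{-3/2}+e^{-m}\varepsilon^{-2}\lesssim\varepsilon.$$
By (18), $\langle g,Z\rangle$ differs from $\int_0^\infty\beta e^{-\beta v}\Delta_j(v)dv$ by $\lesssim\varepsilon+\alpha/\beta\lesssim\varepsilon$. This integral is the $j$-th component of the difference of the LSTs of $\boldsymbol\mu$ and $\boldsymbol\mu\Phi$. Since $\langle g,Z_m\rangle=\sum_k\beta[\mathbf a_k]_j/(\beta+\lambda_k)$, part (a) follows.

**Step (iv): an $L^2$ bound under Assumption 1.** From here on, constants may depend on $\boldsymbol\mu$. We check the conditions of Lemma 3 for $Z$.

The function $W_a(x)=a^{1/2}F(ax)e^{-\alpha ax}$ is holomorphic from $\Sigma$ to $\mathcal H$, with $\|W_a\|\lesssim\alpha^{-1/2}$. By Lemma 5, $a\mapsto(G_{\bar a}^*)^{-1}W_a$ is a holomorphic extension of $J_aZ$, and it satisfies the same bound.

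By (17), each component of $\Gamma^*W$ is a mixture, of total weight at most $n$, of translates of the functions $F_ie_\alpha I(\cdot\ge L(\theta))$. These have integral at most $1/\alpha$ and total variation at most $2$, as do the components of $W$. So $|\widehat Z(\mathrm i\omega)|\lesssim\alpha^{-1}/(1+|\omega|)$.

Let $Z'$ be the orthogonal projection of $Z$ onto $\mathcal V_m$. Lemma 3 gives $\|Z-Z'\|\lesssim\varepsilon^6$. For $f=Z'-Z_m$, Lemma 5, (12) and (19) give
$$\tfrac12\|f\|^2\le|\langle Gf,Z'-Z\rangle|+|\langle Gf,Z-Z_m\rangle|\lesssim\varepsilon^4\|f\|.$$
Therefore
$$\|Z-Z_m\|\lesssim\varepsilon^4.\tag{20}$$

**Step (v): proof of (b).** Define the average $(Sf)(v)=\eta^{-1}\int_0^\infty e^{-u/\eta}f(v+u)\,du$. By the Cauchy–Schwarz inequality and (20),
$$\sup_v|S(Z-Z_m)(v)|\lesssim\eta^{-1/2}\varepsilon^4\le\varepsilon.$$
By Lemma 1(b) with $\ell=\lceil\varepsilon^{-2}\rceil$, the increments of $e_\alpha\Delta$ over intervals of length $u$ are $\lesssim\varepsilon+\varepsilon^{-4}u$. Hence $\sup|S(e_\alpha\Delta)-e_\alpha\Delta|\lesssim\varepsilon$. Together with (18), these bounds give
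$$\sup_{v\ge0}|e^{-\alpha v}\Delta(v)-SZ_m(v)|\lesssim\varepsilon.\tag{21}$$

Since $X(\theta)\le X(0)+\max_i|c_i|\,\theta$, Lemma 1(a) and Assumption 1 give $|\Delta(v)-\Delta(\infty)|\lesssim v^{-1/2}$. As $1-e^{-\alpha v}\le\sqrt{\alpha v}$, it follows that
$$\sup_{v\ge0}\,(1-e^{-\alpha v})|\Delta(v)-\Delta(\infty)|\lesssim\alpha^{1/2}\le\varepsilon.\tag{22}$$
Finally, $\Delta(\infty)=\boldsymbol\mu([0,\infty))(\mathbf I-\boldsymbol\Phi)$ and $Se_\lambda=e_\lambda/(1+\eta\lambda)$. Adding (21) and (22) proves (b). ∎

### 3.1 An example and a lower bound

**Example 1.** Let $\mathcal S=\{1,2\}$, $(c_1,c_2)=(3,-1)$, $(r_1,r_2)=(1,-1)$, $T_{12}=b\ge1$ and $T_{21}=1$. Start in phase $1$ with $X(0)=0$, so that Assumption 1 holds.

On $[0,\theta]$ we have $\widetilde X(t)=2\widetilde Y(t)+t\ge0$, and so $X(\theta)=\theta$. The LST of the busy period is the minimal nonnegative solution of its Riccati equation [8], here $b-(b+1+2\beta)x+x^2=0$. Thus
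$$\mathbb E\,e^{-\beta X(\theta)}=\tfrac12\Big(b+1+2\beta-\sqrt{(b+1+2\beta)^2-4b}\Big).$$
This is not a rational function of $\beta$. Hence $\boldsymbol\mu\Phi$ is not matrix-exponential, even for $b>3$, when both buffers are stable.

**Theorem 2.** Take $b=1$ in Example 1. There is $\kappa_0>0$ such that, for every $N\geq1$, every complex $N\times N$ matrix $\mathbf A$, every row vector $\mathbf b$ and every column vector $\mathbf d$,
$$\sup_{v\ge0}\big|[\boldsymbol\mu\Phi(\mathcal A_v)]_2-\mathbf be^{\mathbf Av}\mathbf d\big|\ge\kappa_0e^{-10\sqrt N}.$$

**Remark 4.** In this example, each component of $F^{(m)}$ is matrix-exponential of order at most $2m^2+3$. So the least order that achieves uniform error $\epsilon$ is $\Theta(\log^2(1/\epsilon))$, and Theorem 1 attains it up to a constant factor.

**Proof:** By the Stieltjes transform of the semicircle law,
$$1+\beta-\sqrt{\beta^2+2\beta}=\frac1\pi\int_0^2\frac{\sqrt{u(2-u)}}{u+\beta}\,du.$$
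Therefore
$$\bar F(v):=1-[\boldsymbol\mu\Phi(\mathcal A_v)]_2=\frac1\pi\int_0^2e^{-uv}\sqrt{\frac{2-u}{u}}\,du.$$
Let $\epsilon$ be the supremum in the theorem. Put $m=\max\{4,\lceil\sqrt{(N+1)/2}\rceil\}$ and $v_k=e^{2m}\lambda_k\ge e^m$. Since $2m^2+1\ge N+2$, there is a unit vector $(x_k)$ with $\sum_kx_k=0$ and $\sum_kx_ke^{\mathbf Av_k}\mathbf d=0$. With $p(u)=\sum_kx_ke^{-uv_k}$, it follows that
$$(2m^2+1)\,\epsilon\ge\sum_{k,l}\bar x_kx_l\,\bar F(v_k+v_l)\ge\frac1\pi\int_0^1|p(u)|^2du.$$
Lemma 2(b) gives $\int_0^\infty|p|^2\ge\frac12e^{-13m}$. Also, for $m\ge4$,
$$\int_1^\infty|p|^2\le(2m^2+1)e^{-2e^m}\le\tfrac14e^{-13m}.$$
So $\epsilon$ is at least an absolute constant times $e^{-14m}$, and $14m\le10\sqrt N+66$. ∎

## 4 Stationary distribution

We return to the original time scale and suppose that $\sum_i\pi_ic_i<0$ and $\sum_i\pi_ir_i<0$. Let $(\varphi,X,Y)$ be stationary, and let $\boldsymbol\pi^X$ be the law of $(\varphi,X)$. It is known explicitly, and consists of an atom at $0$ and a matrix-exponential density [2, 15].

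Let $\zeta_i=\max\{r_i,0\}\pi_i^X$. Define the boundary measures
$$p_j^Y(dv)=\mathbb P(\varphi=j,X\in dv,Y=0),\qquad p^X_j(dv)=\mathbb P(\varphi=j,X=0,Y\in dv),$$
and let $\mathbf f(\beta_1,\beta_2)=[\mathbb E(e^{-\beta_1X-\beta_2Y};\varphi=j)]_j$.

**Theorem 3.** Suppose that both buffers are stable. Then $p_j^Y=0$ for $j\in\mathcal S^+$, and
$$p_j^Y(\mathcal A_v)=\pi_j^X(\mathcal A_v)-|r_j|^{-1}[\boldsymbol\zeta\Phi(\mathcal A_v)]_j,\qquad j\in\mathcal S^-.\tag{23}$$
The symmetric formula holds for $\mathbf p^X$. For $\beta_1,\beta_2>0$,
$$\mathbf f(\beta_1,\beta_2)(\beta_1\mathbf C+\beta_2\mathbf R-\mathbf T)=\beta_1\widehat{\mathbf p}^X(\beta_2)\mathbf C+\beta_2\widehat{\mathbf p}^Y(\beta_1)\mathbf R.\tag{24}$$
Consequently, for sufficiently small $\delta$, Theorem 1(b) gives $\mathbf p^X(\mathcal A_v)$ and $\mathbf p^Y(\mathcal A_v)$ with error $O(e^{-\delta m/36})$, uniformly in $v\ge0$. It gives $\mathbf f$ at the same rate at each point where $\beta_1\mathbf C+\beta_2\mathbf R-\mathbf T$ is invertible.

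**Proof:** Take a stationary version indexed by $t\in\mathbb R$, with $Y(t)=\sup_{u\le t}(\widetilde Y(t)-\widetilde Y(u))$. Almost surely, $Y(t)>0$ for almost all $t$ with $r_{\varphi(t)}>0$. This gives the first claim.

Discard the countably many times at which $\widetilde Y$ equals one of its values at jumps of $\varphi$. For each remaining $t$ with $r_{\varphi(t)}>0$, let $t'$ be the next time at which $\widetilde Y$ equals $\widetilde Y(t)$. It is finite because the drift is negative.

The map $t\mapsto t'$ is a bijection onto the remaining times with $r_{\varphi(t')}<0$ and $Y(t')>0$. Its inverse takes the last earlier visit to the same level. It is locally linear and preserves the measure $|r_{\varphi(t)}|dt$.

Let $\Lambda$ be the image under $t\mapsto(t,t')$ of the measure
$$\max\{r_{\varphi(t)},0\}\,I(\varphi(t')=j,\,X(t')\le v)\,dt.$$
The mean of $\Lambda$ is invariant under diagonal shifts. Summing over unit squares gives $\mathbb E\Lambda([0,1)\times\mathbb R)=\mathbb E\Lambda(\mathbb R\times[0,1))$. By the Markov property, the left side is $[\boldsymbol\zeta\Phi(\mathcal A_v)]_j$. The right side is $|r_j|\,\mathbb P(\varphi=j,X\le v,Y>0)$. This proves (23).

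Dynkin's formula for $e^{-\beta_1X-\beta_2Y}I(\varphi=j)$ in stationarity gives
$$\mathbf 0=\mathbf f\mathbf T-\beta_1(\mathbf f-\widehat{\mathbf p}^X(\beta_2))\mathbf C-\beta_2(\mathbf f-\widehat{\mathbf p}^Y(\beta_1))\mathbf R,$$
which is (24). After normalization, $\boldsymbol\zeta$ satisfies Assumption 1 for small $\delta$, so Theorem 1(b) applies to (23). A uniform error bound for distribution functions gives the same bound for their LSTs, and this proves the last claim. ∎

## 5 Conclusions

For SFFMs with nonzero constant rates, the first-return operator is a limit of finite matrix expressions, without the boundary, exponential or drift conditions of [7]. The error bound holds for transforms under every initial law, and for distribution functions under Assumption 1. In the latter case the number of terms is of optimal order in the worst case.

Where (1) applies, it is exact and simpler. Our constants have not been optimized, the analysis assumes exact arithmetic, and we report no numerical experiments. The other problem raised in [7], with rates $r_i(x)$ that change at a threshold, is not settled here, because a threshold destroys the scaling relation (9).

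## Appendix

**Proof of Lemma 1.** (a) Let $d=\sum_i\pi_ir_i$, and solve $(\mathbf Tg)_i=d-r_i$. Then
$$M(t)=\widetilde Y(t)-dt+g_{\varphi(t)}-g_{\varphi(0)}$$
is a martingale. Its predictable quadratic variation is $\int_0^tw_{\varphi(u)}du$, where $w_i=\sum_jT_{ij}(g_j-g_i)^2$. It suffices to consider large $t$.

Suppose $d\ne0$. If $t<\theta<\infty$, then $|M(u)|\ge|d|u/2$ for some $u\ge t$. Doob's inequality on the intervals $[2^kt,2^{k+1}t]$ bounds the probability of this event by a constant times $1/t$.

Suppose $d=0$. Then $g$ is not constant, so $\bar w=\sum_i\pi_iw_i>0$. Solving the Poisson equation for $w$ shows that $M(t)^2-\bar wt$ is a martingale plus a bounded process.

For $b\ge1$, let $\tau$ be the minimum of $\theta$ and the first time at which $|\widetilde Y|=b$. Since $M$ is bounded on $[0,\tau]$, optional stopping gives $\mathbb E_i\tau<\infty$. As $\widetilde Y$ has constant sign on $(0,\tau)$, optional stopping also gives
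$$b\,\mathbb P_i(\tau<\theta)\lesssim1,\qquad\mathbb E_i\tau\lesssim1+b^2\,\mathbb P_i(\tau<\theta)\lesssim b.$$
Hence $\mathbb P_i(\theta>t)\lesssim1/b+b/t$, and we take $b=\sqrt t$.

The second claim follows from $\mathbb E_i[1-e^{-s\theta};\theta<\infty]=\int_0^\infty se^{-st}\,\mathbb P_i(t<\theta<\infty)\,dt$.

(b) By (a) and Chebyshev's inequality,
$$\mathbb P(\sigma_\ell<\theta<\infty)\le\mathbb P\big(\sigma_\ell<\tfrac\ell{2q}\big)+\mathbb P\big(\tfrac\ell{2q}<\theta<\infty\big)\lesssim\ell^{-1/2}.$$
Condition on the phases $i_l=\varphi(\sigma_l)$ and on whether $X(0)=0$. The gaps $\tau_l=\sigma_{l+1}-\sigma_l$ remain independent exponential variables, independent of $X(0)$.

If $\sigma_k<\theta\le\sigma_{k+1}$ with $k<\ell$, then $\theta-\sigma_k=-r_{i_k}^{-1}\sum_{l<k}r_{i_l}\tau_l$. By (2), a positive value of $X(\theta)$ equals either $X(0)+\widetilde X(\theta)$ or $\widetilde X(\theta)-\widetilde X(\sigma_p)$ for some $p\le k$. It is thus one of at most $2\ell^2$ linear forms in $\tau_0,\dots,\tau_{\ell-1}$ and, when it is positive, $X(0)$.

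The coefficients of these forms lie in a finite set determined by $\mathbf C$ and $\mathbf R$. A form that vanishes identically never lies in $(v,v+u]$. Any other form has a coefficient bounded away from zero, and hence a uniformly bounded density. So it lies in $(v,v+u]$ with probability $\lesssim u$. Summing over the forms proves (b). ∎

**Proof of Lemma 2.** (a) This is a numerical-range version of a classical eigenvalue bound; compare [11]. We have
$$\langle-\mathbf Tu,u\rangle_\pi=\sum_{i\ne j}\pi_iT_{ij}(u_i-u_j)\bar u_i.$$
The flow $(\pi_iT_{ij})_{i\ne j}$ is balanced at each state. It is therefore a nonnegative combination of directed cycles of lengths $\ell\le n$.

Diagonalizing the cyclic shift shows that each cycle contributes a nonnegative combination of the numbers $1-e^{2\pi\mathrm ik/\ell}$. The nonzero ones have argument at most $\pi/2-\pi/n$ in modulus. Since $|\arg a|<\pi/n$, the claim follows.

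(b) Put $b_k=d_k/\sqrt{2\lambda_k}$. Using $\operatorname{sech}(t/2)=\int_{\mathbb R}e^{\mathrm it\omega}\operatorname{sech}(\pi\omega)\,d\omega$, we write the integral as
$$\sum_{k,l}b_k\bar b_l\operatorname{sech}\frac{k-l}{2m}=\int_{\mathbb R}\Big|\sum_kb_ke^{\mathrm ik\omega/m}\Big|^2\operatorname{sech}(\pi\omega)\,d\omega.$$
Restricting to $|\omega|\le\pi m$ and applying Parseval's identity bounds this below by $e^{-\pi^2m}\sum_k|b_k|^2$. Now use $\lambda_k\le e^m$ and $\pi^2+1<11$. ∎

**Proof of Lemma 3.** We work with one component at a time, so $f$ is scalar. Note that $\delta\le\pi/4$.

For $a,w>0$ we have $\widehat f(w)=a^{1/2}\widehat{f_a}(aw)$. By the identity theorem, this holds for all $a\in\Sigma$. Take $a=e^{\pm3\mathrm i\delta/4}$ and use $|\widehat{f_a}(z)|\lesssim A(\Re z)^{-1/2}$. This continues $\widehat f$ holomorphically to $|\arg w|<\pi/2+3\delta/4$, with
$$|\widehat f(w)|\lesssim A|w|^{-1/2},\qquad|\arg w|\le\pi/2+\delta/2.\tag{25}$$

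By duality and Plancherel's theorem, it suffices to bound
$$\int_{\mathbb R}\widehat f(-\mathrm i\omega)\,\widehat g(\mathrm i\omega)\,d\omega$$
for $g$ of unit norm in $L^2(0,\infty)$ with $\widehat g(\lambda_k)=0$ for all $k$. Let $B(z)=\prod_k(z-\lambda_k)/(z+\lambda_k)$. Then $\widehat g/B$ lies in the Hardy space $H^2$ of the right half-plane and has the same norm as $\widehat g$. So
$$|\widehat g(z)|\le|B(z)|(2\Re z)^{-1/2}.\tag{26}$$

Put $\gamma=e^{-m/2}$ and $\chi(w)=w/((w+\gamma)(1+\gamma w))$. On the imaginary axis,
$$|1-\chi(w)|\le\frac\gamma{|w+\gamma|}+\frac{\gamma|w|}{|1+\gamma w|}.$$
By condition 2, replacing $\widehat f$ by $\chi\widehat f$ therefore changes the integral by $\lesssim A\gamma^{1/2}=Ae^{-m/4}$. In the sector of (25) we have
$$|\chi(w)|\lesssim\min\{|w|/\gamma,\ 1,\ 1/(\gamma|w|)\}.$$

We now move the integral of $(\chi\widehat f)(-z)\,\widehat g(z)$ from the imaginary axis to the rays $\arg z=\pm(\pi/2-\delta/2)$. To justify this, apply Cauchy's theorem with the bounded function $\widehat g(z+t)$, $t>0$, and let $t\downarrow0$. On the axis we use convergence in $L^2$, and on the rays dominated convergence. By (25) and (26), the new integral is at most a constant times
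$$A\int_0^\infty\min\{\rho/\gamma,\ 1,\ 1/(\gamma\rho)\}\,\big|B(\rho e^{\mathrm i(\pi/2-\delta/2)})\big|\,\frac{d\rho}\rho.\tag{27}$$

Since $|B|\le1$, the range $|\log\rho|>m$ contributes $\lesssim Ae^{-m/2}$. For the remaining range, put $t_k=\log(\rho/\lambda_k)$. On the rays,
$$\Big|\frac{z-\lambda_k}{z+\lambda_k}\Big|^2=\frac{\cosh t_k-\sin(\delta/2)}{\cosh t_k+\sin(\delta/2)}\le\exp\Big(-\frac{2\sin(\delta/2)}{\cosh t_k}\Big).$$
If $|\log\rho|\le m$, at least $m$ indices satisfy $|t_k|\le1$. As $\sin(\delta/2)/\cosh1\ge0.3\,\delta$, we get $|B|\le e^{-0.3\delta m}$ there. Hence (27) is
$$\lesssim A(e^{-m/2}+me^{-0.3\delta m})\lesssim Ae^{-\delta m/4}.$$
The cutoff error $Ae^{-m/4}$ satisfies the same bound. ∎
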